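\documentclass[aps,notitlepage,pra,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand\Tr{\operatorname{Tr}}
\newcommand\E{\mathbb E}
\newcommand\dd{\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{How many posterior averages does near-optimal quantum tomography need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kueng and Ferrie bound the optimal average fidelity of quantum state estimation using $d^2$ averages over the posterior, and their bound is exact for a qubit. We determine how far bounds of this kind can be improved. Consider any procedure that sees only the averages of $N$ functions, fixed in advance, and must work for every distribution of $d$-dimensional states. For all $d\ge3$ and all sufficiently small $\varepsilon$, the least $N$ that determines the optimal average infidelity to relative error $\varepsilon$ is $\binom{d+\lceil1/\varepsilon\rceil}{d}^{\Theta(1)}$. When $d\ge\varepsilon^{-3}$ this is $d^{\Theta(1/\varepsilon)}$, and the same holds for finding an estimate whose average fidelity is within $\varepsilon$ of the optimum. The upper bound comes from an explicit hierarchy of lower bounds on the squared Bures distance, whose $k$th level is tight to a factor $k/(k+1)$ in every dimension. We count averages only and make no claim about running time.
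\end{abstract}

\maketitle

\section{Introduction}

A Bayesian tomography experiment ends with a probability distribution $\mu$ on the set $\mathcal S_d$ of $d\times d$ density matrices. From it one would like to extract a good estimate of the state, together with a certificate that no estimate is much better. Quality is usually measured by the fidelity
\[
F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2 .
\]
The benchmark is then the optimal average infidelity
\begin{equation}
L(\mu)=\min_{\sigma\in\mathcal S_d}\E_{\rho\sim\mu}\big[1-F(\rho,\sigma)\big].
\end{equation}
Every distribution can occur as a prior, so we let $\mu$ be arbitrary.

Kueng and Ferrie \cite{KF} bound $L(\mu)$ from below by means of the super-fidelity inequality \cite{super}
\begin{equation}\label{eq:super}
F(\rho,\sigma)\le\Tr(\rho\sigma)+\sqrt{1-\Tr\rho^2}\sqrt{1-\Tr\sigma^2}.
\end{equation}
The right-hand side is a short sum of products of a function of $\rho$ and a function of $\sigma$. The resulting bound therefore depends on $\mu$ only through $\E[\rho]$ and $\E[\sqrt{1-\Tr\rho^2}]$, which a particle filter can supply during the experiment. For a qubit, \eqref{eq:super} is an equality, and these four real numbers determine both $L(\mu)$ and an optimal estimate \cite{Bagan,KF}.

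Would a better choice of averages achieve the same in higher dimensions, at least approximately? To make the question precise, call a list of bounded Borel functions $f_1,\dots,f_N:\mathcal S_d\to\mathbb R$, chosen independently of $\mu$, a \emph{summary of size $N$}. A quantity is \emph{computed from the summary} if it is a function of $\E_\mu f_1,\dots,\E_\mu f_N$. The $f_j$ need not be polynomial or continuous, their averages are known exactly, and the post-processing is unrestricted. Let $N(d,\varepsilon)$ be the least size of a summary from which one can compute a number $\hat L(\mu)$ with
\begin{equation}\label{eq:task}
(1-\varepsilon)L(\mu)\le\hat L(\mu)\le L(\mu)\qquad\text{for all }\mu .
\end{equation}
Relative error is the appropriate notion here, because $L(\mu)$ becomes small as data accumulate. We determine $\log N(d,\varepsilon)$ up to a universal constant factor, for all $d\ge3$ and all $\varepsilon$ below a universal threshold.

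\section{Summary of Results}

\subsection{Better bounds from more averages}

We work first with the squared Bures distance $b(\rho,\sigma)=2-2\sqrt{F(\rho,\sigma)}$. For $u>0$, define the Cayley transforms and their half-difference,
\[
U_u=\frac{\rho-iu}{\rho+iu},\qquad V_u=\frac{\sigma-iu}{\sigma+iu},\qquad D_u=\frac{U_u-V_u}2 .
\]
For $k\ge1$, consider the normalized Fej\'er kernel
\[
\kappa_k(\theta)=\sum_{|j|\le k}\omega_j\cos\big(j(\pi-2\theta)\big),\qquad \omega_j=\frac{k+1-|j|}{(k+1)^2}.
\]
It takes values in $[0,1]$, equals $1$ at $\theta=\pi/2$, and is a polynomial of degree $k$ in $\sin^2\theta$. Hence there is a polynomial $q_k$ of degree $k$ with
\begin{equation}\label{eq:q}
q_k(0)=0,\qquad \cos^2\theta\;q_k'(\sin^2\theta)=1-\kappa_k(\theta).
\end{equation}
For example, $q_1(s)=s$ and $q_2(s)=\frac89(s+s^2)$.

\begin{theorem}\label{thm:hier}
Let $b_k(\rho,\sigma)=\frac1\pi\int_0^\infty\Tr q_k(D_u^*D_u)\,\dd u$. For all states in any finite dimension,
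\[
\frac k{k+1}\,b(\rho,\sigma)\le b_k(\rho,\sigma)\le b(\rho,\sigma).
\]
\end{theorem}

At each $u$, the integrand is a finite sum of products of a function of $\rho$ and a function of $\sigma$. Infinitely many scales $u$ can matter, however. We show that they can be stored in finitely many functions with small relative error. This gives an analogue of \eqref{eq:super} of any prescribed accuracy.

\begin{theorem}\label{thm:sep}
There is a universal constant $C$ with the following property. For all $d,k\ge2$ there are $N\le\binom{d+k}k^C$ pairs of bounded Borel functions $f_j,g_j$ on $\mathcal S_d$ such that, for all $\rho$ and $\sigma$,
\begin{equation}\label{eq:sep}
\Big(1-\frac1k\Big)\big(1-F(\rho,\sigma)\big)\le\sum_{j=1}^Nf_j(\rho)g_j(\sigma)\le1-F(\rho,\sigma).
\end{equation}
From the summary $(f_j)$ one can compute a bound satisfying \eqref{eq:task} with $\varepsilon=1/k$, and an estimate with average infidelity at most $\frac k{k-1}L(\mu)$.
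\end{theorem}

No assumption on ranks or on the smallest eigenvalues is needed.

\subsection{Limits on all summaries}

Our main result says that the size in Theorem~\ref{thm:sep} is optimal up to the constant in the exponent.

\begin{theorem}\label{thm:main}
There are universal constants $c,C,\varepsilon_0>0$ such that, for all $d\ge3$ and $0<\varepsilon\le\varepsilon_0$, with $k=\lceil1/\varepsilon\rceil$,
\[
\binom{d+k}k^{c}\le N(d,\varepsilon)\le\binom{d+k}k^{C}.
\]
\end{theorem}

Thus $N(d,\varepsilon)=d^{\Theta(1/\varepsilon)}$ when $d\ge\varepsilon^{-2}$, and $N(d,\varepsilon)=\varepsilon^{-\Theta(d)}$ when $1/\varepsilon\ge d^2$. In the second regime the exponent is linear in $d$, although $\mathcal S_d$ has $d^2-1$ parameters. Letting $\varepsilon\to0$ shows that the qubit solution has no analogue.

\begin{corollary}
For $d\ge3$, no finite summary determines $L(\mu)$ for all $\mu$.
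\end{corollary}

In large dimensions the obstruction also applies to additive error and to estimators.

\begin{theorem}\label{thm:est}
Let $k\ge1$, and fix a summary on $\mathcal S_d$ of size
\[
1\le N\le\Big(\frac{d}{3\cdot10^5\,k^2}\Big)^{2k}.
\]
\begin{enumerate}
\item There are two distributions with the same averages whose optimal average fidelities differ by at least $1/(160k)$.
\item Every estimator computed from the summary falls short of the optimal average fidelity by at least $1/(640k)$ on some distribution.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:all}
Let $\varepsilon$ be sufficiently small and $d\ge\varepsilon^{-3}$. The least size of a summary that yields, for every $\mu$, an estimate with average infidelity at most $L(\mu)+\varepsilon$ is $d^{\Theta(1/\varepsilon)}$. The same holds with $(1+\varepsilon)L(\mu)$ in place of $L(\mu)+\varepsilon$, and for determining $L(\mu)$ to additive error $\varepsilon$.
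\end{corollary}

In particular, polynomially many averages leave a worst-case error bounded away from zero as $d\to\infty$. With $d^{k}$ averages, where $k$ is large and fixed, the best achievable error in this limit is of order $1/k$.

\subsection{Relation to earlier work}

The closest continuation of \cite{KF} is by Afham, Kueng and Ferrie \cite{AKF}. For finite ensembles and the root fidelity, they give a semidefinite program, fixed-point iterations, and bounds that are exact for commuting states. Their commuting estimator depends only on $\E[\sqrt\rho]$, so Theorem~\ref{thm:est} applies to it, as it does to the Bayesian mean \cite{BK} and to both bounds of \cite{KF}. Their exact algorithms use the whole ensemble, or averages that depend on the current iterate. These lie outside our model. We know of no earlier lower bound for arbitrary summaries, and of no earlier inequality of the form \eqref{eq:sep} with arbitrarily small relative error.

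Several of our tools are borrowed. Matching moments against a non-smooth function is a standard technique \cite{LNS,CL}, and it has been used for the sample complexity of fidelity estimation \cite{Wang}. The non-polynomial nature of the trace norm also underlies the streaming and sketching bounds of Li and Woodruff \cite{LW} and Yang \cite{Yang}. Yang, like us, combines moment matching with random rotations. These works count copies, bits, or linear measurements of one matrix, whereas we count arbitrary nonlinear functions of a state. Our use of a witness with small operator norm follows the generalized discrepancy method; see \cite{Sherstov}. The log-determinant integral below is of Coulson type \cite{Coulson}, and reusing coordinates at distant scales is an idea from Assouad's embedding \cite{Assouad}.

\section{Proofs}

Throughout, $b=b(\rho,\sigma)$, and $\|\cdot\|_p$ applied to a matrix is the Schatten norm.

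\subsection{A detailed proof of Theorem~\ref{thm:hier}}

Put $C_u=(U_u+V_u)/2$ and $W_u=U_u^*V_u$. Direct multiplication gives
\begin{equation}\label{eq:CD}
C_u=(\rho+iu)^{-1}(\rho\sigma+u^2)(\sigma+iu)^{-1},\qquad
D_u=iu\,(\rho+iu)^{-1}(\rho-\sigma)(\sigma+iu)^{-1}.
\end{equation}
The spectrum of $\rho\sigma$ is non-negative, so $C_u$ is invertible. Since $C_u^*C_u+D_u^*D_u=1$, the singular values of $D_u$ and $C_u$ are $\sin\theta_i(u)$ and $\cos\theta_i(u)$ for some angles $\theta_i(u)\in[0,\pi/2)$. The proof rests on the following monotonicity.

\begin{lemma}\label{lem:mono}
The angles can be labelled so that each function $u\mapsto u\tan\theta_i(u)$ is continuous and non-decreasing.
\end{lemma}

\begin{proof}
The matrix $H_u=-iu\,C_u^{-1}D_u=-iu(1+W_u)^{-1}(1-W_u)$ is Hermitian, and its eigenvalues have moduli $u\tan\theta_i(u)$. With $z=u^{-2}$, equation \eqref{eq:CD} gives
\begin{equation}\label{eq:H}
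H_u=(\sigma+iu)(1+z\rho\sigma)^{-1}(\rho-\sigma)(\sigma+iu)^{-1}.
\end{equation}
By Rellich's theorem \cite{Kato}, a real-analytic family of Hermitian matrices has real-analytic eigenvalues and eigenvectors. For each eigenvalue branch $t=t(z)$ we therefore have an analytic vector $v=v(z)\ne0$ with
\[
Av=0,\qquad A=\rho-\sigma-t-tz\rho\sigma .
\]
Let $w=v-tz\sigma v$. The equation $Av=0$ reads $\rho w=(\sigma+t)v$. Consequently
\[
A^*w=(1-tz\sigma)\rho w-(\sigma+t)w=(1-tz\sigma)(\sigma+t)v-(\sigma+t)(1-tz\sigma)v=0 .
\]
Differentiating $Av=0$ in $z$ and pairing with $w$ yields
\[
t'\,\langle w,(1+z\rho\sigma)v\rangle=-t\,\langle w,\rho\sigma v\rangle .
\]
Here $\langle w,\rho\sigma v\rangle=\|\sigma v\|^2+t\langle v,\sigma v\rangle$ and $\langle w,v\rangle=\|v\|^2-tz\langle v,\sigma v\rangle$. Therefore
\[
t'=-t\,\frac{\|\sigma v\|^2+t\langle v,\sigma v\rangle}{\|v\|^2+z\|\sigma v\|^2},
\]
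which is non-positive wherever $t>0$. Exchanging $\rho$ and $\sigma$ replaces $H_u$ by $-H_u$, so $t'\ge0$ wherever $t<0$. Thus $|t|$ is non-increasing in $z$, and hence non-decreasing in $u$.
\end{proof}

For $0<\theta<\pi/2$, define
\begin{equation}\label{eq:m}
m(\theta)=\tan\theta\,\sum_{i=1}^d\big|\{u>0:\theta_i(u)>\theta\}\big|,
\end{equation}
where $|\cdot|$ is Lebesgue measure. Write $t_i(u)=u\tan\theta_i(u)$. The substitution $s=u\tan\theta$ gives
\begin{equation}\label{eq:m2}
m(\theta)=\sum_i\big|\{s>0:t_i(s\cot\theta)>s\}\big| .
\end{equation}
By Lemma~\ref{lem:mono}, $m$ is non-increasing. Moreover, for any non-decreasing $C^1$ function $\chi$ on $[0,\pi/2)$ with $\chi(0)=0$, Tonelli's theorem gives
\begin{equation}\label{eq:layer}
\int_0^\infty\sum_i\chi(\theta_i(u))\,\dd u=\int_0^{\pi/2}\chi'(\theta)\cot\theta\;m(\theta)\,\dd\theta .
\end{equation}

We apply this twice. First, by \eqref{eq:CD},
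\[
-\sum_i\log\cos^2\theta_i(u)=\log\det\Big(1+\frac{\rho^2}{u^2}\Big)+\log\det\Big(1+\frac{\sigma^2}{u^2}\Big)-2\log\det\Big(1+\frac{\rho\sigma}{u^2}\Big).
\]
Since $\int_0^\infty\log(1+s^2/u^2)\,\dd u=\pi s$ for $s\ge0$, the right-hand side integrates to $\pi(2-2\sqrt F)=\pi b$. Taking $\chi=-\log\cos^2\theta$ in \eqref{eq:layer}, and then $\chi=q_k(\sin^2\theta)$, we obtain
\begin{equation}\label{eq:profile}
b=\frac2\pi\int_0^{\pi/2}m\,\dd\theta,\qquad b_k=\frac2\pi\int_0^{\pi/2}(1-\kappa_k)\,m\,\dd\theta .
\end{equation}
As $\kappa_k\ge0$, we have $b_k\le b$.

For the other inequality, let $0\le\alpha\le\pi/2$. Then
\[
\int_0^\alpha\kappa_k\,\dd\theta=\frac\alpha{k+1}-\sum_{j=1}^k\omega_j\frac{\sin(j(\pi-2\alpha))}j\le\frac\alpha{k+1}.
\]
Indeed, $\omega_j$ decreases in $j$, so the sum is a non-negative combination of the partial sums $\sum_{j\le l}\sin(jx)/j$ with $x\in[0,\pi]$. These are non-negative by the Fej\'er--Jackson inequality \cite{Zygmund}. The non-increasing function $m$ is a non-negative superposition of indicators of intervals $[0,\alpha]$. Hence $\int\kappa_km\le\frac1{k+1}\int m$, which proves the theorem. \qed

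\medskip
We record a consequence for later use. Let $x_a,e_a$ and $y_{a'},e'_{a'}$ be the eigenvalues and eigenvectors of $\rho$ and $\sigma$, with eigenvalues in non-increasing order. For any function $g$,
\begin{equation}\label{eq:HS}
\|g(\rho)-g(\sigma)\|_2^2=\sum_{a,a'}|\langle e_a,e'_{a'}\rangle|^2\,|g(x_a)-g(y_{a'})|^2 .
\end{equation}
Applying this to the Cayley transform and integrating gives, with $0/0=0$,
\begin{equation}\label{eq:b1}
b\ge b_1=\frac1\pi\int_0^\infty\|D_u\|_2^2\,\dd u=\sum_{a,a'}|\langle e_a,e'_{a'}\rangle|^2\frac{(x_a-y_{a'})^2}{2(x_a+y_{a'})}\ge\frac12\|\sqrt\rho-\sqrt\sigma\|_2^2 .
\end{equation}
The inequality between the two ends is well known; see \cite{IRS}.

\subsection{A detailed derivation of Theorem~\ref{thm:sep}}

Say that a kernel has \emph{rank at most $N$} if it equals $\sum_{j\le N}f_j(\rho)g_j(\sigma)$ with real bounded Borel $f_j,g_j$. Put $B=\binom{d+k}k$, so that $B\ge d+k$. We write $\mathrm{poly}$ for quantities bounded by a universal power of $B$. Let $\Lambda\ge4$ be an integer, to be chosen at the end. The power in $\mathrm{poly}$ never depends on $\Lambda$.

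\medskip\noindent\textit{Step 1: a factorization at one scale.}
From \eqref{eq:q} and $1-\cos2j\varphi\le2j^2\sin^2\varphi$ we get
\[
0\le q_k'\le2\sum_{|j|\le k}\omega_jj^2=\frac{k(k+2)}3\le k^2\quad\text{on }[0,1].
\]
Let $U,V$ be unitary, $D=(U-V)/2$ and $W=U^*V$. Since $D^*D=(2-W-W^*)/4$, we have
\[
\Tr q_k(D^*D)=\operatorname{Re}\sum_{j=0}^kc_j\Tr W^j ,
\]
where the $c_j$ are the cosine coefficients of $q_k(\sin^2(\alpha/2))$. They are real and satisfy $|c_j|\le2k^2$. For $j\ge1$, Newton's identity reads
\[
\Tr W^j=\sum_{l=1}^j(-1)^{l-1}\,l\,\Tr\big(\wedge^lW\otimes\mathrm{Sym}^{j-l}W\big).
\]
Consider the unitary representation $R=\bigoplus_{l+l'\le k}\wedge^l\otimes\mathrm{Sym}^{l'}$. Its dimension is at most $B^2$, because $\sum_{l\le k}\binom dl\le B$ and $\sum_{l'\le k}\binom{d+l'-1}{l'}=B$. We have shown that $\Tr q_k(D^*D)=\operatorname{Re}\Tr[JR(W)]$ for a matrix $J$ that is a real scalar on each summand, with $\|J\|_\infty\le2dk^3$. Setting $U=V$ shows that $\Tr J=0$. Hence
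\begin{equation}\label{eq:quad}
\Tr q_k(D^*D)=-\tfrac12\Tr[JX^*X],\qquad X=R(U)-R(V).
\end{equation}
Each summand of $R$ lies in a tensor power of order at most $k$, so
\begin{equation}\label{eq:lip}
\|X\|_2\le B\|X\|_\infty\le2kB\|D\|_2 .
\end{equation}

\medskip\noindent\textit{Step 2: rounding and clipping.}
Let $\gamma=\Lambda^{1/\Lambda^2}$, so that $\gamma-1\le2/\Lambda$. Put $u_\ell=\gamma^\ell$ for $\ell\in\mathbb Z$, and $[u]=u_\ell$ for $u_\ell\le u<u_{\ell+1}$. Define
\[
\phi(x)=\frac{x-i}{x+i},\qquad \tilde\phi(x)=\phi\big(\min\{\max\{x,\Lambda^{-1}\},\Lambda\}\big).
\]
We replace $U_u=\phi(\rho/u)$ by the unitary $\tilde U_u=\tilde\phi(\rho/[u])$, and define $\tilde V_u$ and $\tilde D_u$ accordingly.

To estimate the error, let $g_u(s)=\tilde\phi(s/[u])-\phi(s/u)$ and fix $s>0$. The derivative $\partial_s\phi(s/u)=2iu/(s+iu)^2$ satisfies
\[
\int_0^\infty|\partial_s\phi(s/u)|^2\,\dd u=\frac\pi s ,
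\]
and its logarithmic derivative with respect to $\log u$ has modulus one. Where $s/[u]$ is not clipped, it follows that $|g_u'(s)|\le(\gamma-1)|\partial_s\phi(s/u)|$. Clipping occurs only for $u\le2s/\Lambda$ or $u\ge\Lambda s$. There $|g_u'(s)|=2u/(s^2+u^2)$, and this range contributes $O(1/(\Lambda s))$ to the integral of $|g_u'(s)|^2$. Altogether $\int|g_u'(s)|^2\dd u=O(1/(\Lambda s))$. Integrating in $s$ with Minkowski's inequality gives
\[
\int_0^\infty|g_u(x)-g_u(y)|^2\,\dd u\le O(\Lambda^{-1})\,(\sqrt x-\sqrt y)^2\qquad(x,y\ge0).
\]
By \eqref{eq:HS} and \eqref{eq:b1},
\begin{equation}\label{eq:round}
\int\|\tilde D_u-D_u\|_2^2\,\dd u=O(b/\Lambda),\qquad \int\|D_u\|_2^2\,\dd u+\int\|\tilde D_u\|_2^2\,\dd u=O(b).
\end{equation}
The bound on $q_k'$ implies, by differentiation along the segment from $D^*D$ to $\tilde D^*\tilde D$, that
\[
|\Tr q_k(\tilde D^*\tilde D)-\Tr q_k(D^*D)|\le k^2\|\tilde D-D\|_2\big(\|D\|_2+\|\tilde D\|_2\big).
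\]
Now set $X(u)=R(\tilde U_u)-R(\tilde V_u)$, and define the quadratic form
\[
\mathcal Q(Y)=-\frac1{2\pi}\int_0^\infty\Tr[JY(u)^*Y(u)]\,\dd u .
\]
Equations \eqref{eq:quad}--\eqref{eq:round} and the Cauchy--Schwarz inequality give
\[
|\mathcal Q(X)-b_k|\le\mathrm{poly}\cdot\Lambda^{-1/2}b,\qquad\int\|X(u)\|_2^2\,\dd u\le\mathrm{poly}\cdot b .
\]

\medskip\noindent\textit{Step 3: localization near the spectrum.}
The function $u\mapsto X(\Lambda u)$ has $L^2$ norm $\Lambda^{-1/2}$ times that of $X$. Subtracting it from $X$ therefore changes $\mathcal Q$ by at most $\mathrm{poly}\cdot\Lambda^{-1/2}b$. We can write
\[
X(u)-X(\Lambda u)=\Psi_\rho(u)-\Psi_\sigma(u),\qquad\Psi_\rho(u)=R(\tilde U_u)-R(\tilde U_{\Lambda u}),
\]
and so
\begin{equation}\label{eq:local}
|\mathcal Q(\Psi_\rho-\Psi_\sigma)-b_k|\le\mathrm{poly}\cdot\Lambda^{-1/2}b .
\end{equation}
Because $\Lambda$ is an integer power of $\gamma$, the function $\Psi_\rho$ is constant on each interval $[u_\ell,u_{\ell+1})$.

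Call $\ell$ \emph{active} for $\rho$ if $\rho$ has an eigenvalue in $[\Lambda^{-2}u_\ell,\Lambda^2u_\ell]$. If $\ell$ is not active, each eigenvalue is clipped to the same value at the scales $u_\ell$ and $\Lambda u_\ell$, so $\Psi_\rho(u_\ell)=0$. A state has at most $n_0=d(4\Lambda^2+1)$ active indices, and they all satisfy $u_\ell\le\Lambda^2$. Expanding the quadratic form gives
\begin{equation}\label{eq:expand}
\mathcal Q(\Psi_\rho-\Psi_\sigma)=\mathcal Q(\Psi_\rho)+\mathcal Q(\Psi_\sigma)+M\sum_{\ell\in\mathbb Z}u_\ell\langle A_\ell(\rho),A'_\ell(\sigma)\rangle .
\end{equation}
Here $0<M\le\mathrm{poly}$, and $A_\ell,A'_\ell$ are Borel maps into the unit ball of $\mathbb R^{n_1}$, with $n_1=2B^4$, that vanish when $\ell$ is not active. The first two terms have rank one each.

\medskip\noindent\textit{Step 4: storing all scales in finitely many functions.}

\begin{lemma}\label{lem:fold}
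Let $\Gamma\ge\Lambda^2$, and let $p$ be the least integer with $\gamma^p\ge4^{d+1}\Gamma^2\Lambda^4$. There is a kernel of rank at most $n_1(d+1)^2p$ that differs from $\sum_\ell u_\ell\langle A_\ell(\rho),A'_\ell(\sigma)\rangle$ by at most $24n_0^2\,b/\Gamma$, for all $\rho,\sigma$.
\end{lemma}

\begin{proof}
By Weyl's inequality and \eqref{eq:b1}, $(\sqrt{x_a}-\sqrt{y_a})^2\le2b$ for every $a$. Since $2/(1-2^{-1/2})^2<24$,
\begin{equation}\label{eq:weyl}
\max\{x_a,y_a\}\ge\tau\quad\text{and}\quad\min\{x_a,y_a\}\le\tau/2\qquad\Longrightarrow\qquad\tau\le24b .
\end{equation}
Let $r_\rho(\tau)$ be the number of eigenvalues of $\rho$ that exceed $\tau$. Put $\tau_{\ell,j}=4^j\Gamma u_\ell$ for $j=0,\dots,d$. For fixed $\ell$, the $d+1$ intervals $(\tau_{\ell,j}/2,2\tau_{\ell,j})$ are disjoint. Let $j(\ell,\rho)$ index the first one that contains no eigenvalue of $\rho$.

For $a\in\mathbb Z/p\mathbb Z$ and $j,r\in\{0,\dots,d\}$, define
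\[
f_{a,j,r}(\rho)=\sum_{\substack{\ell\equiv a,\ j(\ell,\rho)=j\\ r_\rho(\tau_{\ell,j})=r}}\sqrt{u_\ell}\,A_\ell(\rho),\qquad
g_{a,j,r}(\sigma)=\sum_{\substack{\ell'\equiv a\\ r_\sigma(\tau_{\ell',j})=r}}\sqrt{u_{\ell'}}\,A'_{\ell'}(\sigma).
\]
These are bounded Borel maps, and $\sum_{a,j,r}\langle f_{a,j,r}(\rho),g_{a,j,r}(\sigma)\rangle$ has the stated rank. This kernel is the sum of $\sqrt{u_\ell u_{\ell'}}\langle A_\ell(\rho),A'_{\ell'}(\sigma)\rangle$ over the pairs satisfying
\begin{equation}\label{eq:match}
\ell\equiv\ell'\pmod p,\qquad r_\rho(\tau_{\ell,j})=r_\sigma(\tau_{\ell',j}),\quad\text{where }j=j(\ell,\rho).
\end{equation}
Only pairs with $\ell$ active for $\rho$ and $\ell'$ active for $\sigma$ matter, and there are at most $n_0^2$ of them. We show that each causes an error of at most $24b/\Gamma$.

Suppose first that $\ell=\ell'$ and \eqref{eq:match} fails. Then exactly one of $x_i,y_i$ exceeds $\tau_{\ell,j}$ for some $i$. As $x_i\notin(\tau_{\ell,j}/2,2\tau_{\ell,j})$, \eqref{eq:weyl} gives $\Gamma u_\ell\le\tau_{\ell,j}\le24b$. The omitted term has modulus at most $u_\ell\le24b/\Gamma$.

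Suppose next that $\ell>\ell'$ and \eqref{eq:match} holds, with common value $r$. The eigenvalue that makes $\ell$ active for $\rho$ does not exceed $\tau_{\ell,j}$. Hence $r<d$ and $x_{r+1}\ge\Lambda^{-2}u_\ell$. On the other hand,
\[
y_{r+1}\le\tau_{\ell',j}\le4^d\Gamma\gamma^{-p}u_\ell\le\tfrac12\Lambda^{-2}u_\ell .
\]
By \eqref{eq:weyl}, $u_\ell\le24\Lambda^2b$. The extra term has modulus at most $\gamma^{-p/2}u_\ell\le24b/\Gamma$. The case $\ell'>\ell$ is the same with the two states exchanged.
\end{proof}

\noindent\textit{Step 5: choice of parameters.}
Let $\delta=1/(2k(k+1))$. Choose $\Lambda$, and then $\Gamma$, to be sufficiently large universal powers of $B$. By \eqref{eq:local}, \eqref{eq:expand} and Lemma~\ref{lem:fold}, there is a kernel $G'$ of rank $B^{O(1)}$ with $|G'-b_k|\le\delta b$. By Theorem~\ref{thm:hier}, $G=G'/(1+\delta)$ satisfies
\[
b\ge G\ge\Big(\frac k{k+1}-2\delta\Big)b=\Big(1-\frac1k\Big)b .
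\]
We have $1-F=b-b^2/4$. The function $x-x^2/4$ is increasing and concave on $[0,2]$ and vanishes at $0$. Hence the kernel $G-G^2/4$ satisfies \eqref{eq:sep}, and it still has rank $B^{O(1)}$.

Finally, put $\hat L(\mu)=\inf_\sigma\sum_j(\E_\mu f_j)\,g_j(\sigma)$. Then \eqref{eq:task} holds with $\varepsilon=1/k$. Take as estimate a limit point of a minimizing sequence. By \eqref{eq:sep} and the continuity of $F$, its average infidelity is at most $\frac k{k-1}\hat L(\mu)\le\frac k{k-1}L(\mu)$. \qed

\subsection{Distributions that a summary cannot distinguish}

Both lower bounds follow from one construction.

\begin{proposition}\label{prop:pair}
Let $h,k\ge1$ and $d\ge4h$. Fix a summary on $\mathcal S_d$ whose size satisfies
\begin{equation}\label{eq:size}
\sqrt N\le\frac1{80hk}\binom{h+k+1}{k+1}.
\end{equation}
There are distributions $\mu_\pm$ with the same averages, and a state $\sigma_0$, such that
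\[
\E_{\mu_+}F(\rho,\sigma_0)-\E_{\mu_-}F(\rho,\sigma_0)\ge\frac1{80k}.
\]
If $d\ge322hk$, they also satisfy $L(\mu_-)-L(\mu_+)\ge1/(160k)$.
\end{proposition}

We begin on the circle. Let $\Phi(\alpha)=\sum_{|l|<k}(1-|l|/k)e^{il\alpha}\ge0$, and define probability measures
\[
\dd\nu_\pm=\Phi(\alpha)\,(1\mp\cos2k\alpha)\,\frac{\dd\alpha}{2\pi}.
\]
The Fourier coefficients of $\nu_+-\nu_-$ equal $-(1-|l|/k)$ at the frequencies $\pm(2k+l)$ with $|l|<k$, and vanish elsewhere. In particular, they have modulus at most one, and they vanish at frequencies $|j|\le k$. Consider
\begin{equation}\label{eq:s}
s(\alpha)=\Big|\sin\frac\alpha2\Big|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos j\alpha}{4j^2-1},
\end{equation}
and put $a_\pm=\int s\,\dd\nu_\pm$. By convexity of $x^{-2}$,
\begin{equation}\label{eq:gap}
a_+-a_-\ge\frac1\pi\sum_{|l|<k}\frac{1-|l|/k}{(2k+l)^2}\ge\frac1{4\pi k}.
\end{equation}

Let $n=2h$, and define random unitaries
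\[
W_\pm=Y\big(\operatorname{diag}(e^{i\alpha_1},\dots,e^{i\alpha_h})\oplus Z\big)Y^* .
\]
Here $\alpha_i\sim\nu_\pm$, the matrices $Y\in U(n)$ and $Z\in U(h)$ are Haar distributed, and all of these are independent. The block $Z$ is what hides the difference between the two laws.

\begin{lemma}\label{lem:rep}
For every continuous unitary representation $R$ of $U(n)$,
\[
\|\E R(W_+)-\E R(W_-)\|_\infty\le\beta:=h\Big/\binom{h+k+1}{k+1}.
\]
\end{lemma}

\begin{proof}
Change the laws of the $h$ phases one at a time. In each step, condition on the other phases. The law of $W$ is unaffected if we conjugate the block $e^{i\alpha}\oplus Z$ by an independent Haar unitary $Y'\in U(h+1)$. Decompose $R$ under this subgroup. It then suffices to show, for each irreducible representation $\tau$ of $U(h+1)$, that
\[
\int\E\,\tau\big(Y'(e^{i\alpha}\oplus Z)Y'^*\big)\,\dd(\nu_+-\nu_-)(\alpha)
\]
has norm at most $\beta/h$. By Schur's lemma, this operator is the scalar
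\[
\frac1{\dim\tau}\int\Tr\big[\tau(e^{i\alpha}\oplus1)\,\Pi\big]\,\dd(\nu_+-\nu_-)(\alpha),
\]
where $\Pi$ projects onto the $U(h)$-fixed vectors.

By the interlacing branching rule \cite{GW}, $\Pi=0$ unless $\tau$ has highest weight $(a,0,\dots,0,-a')$ with $a,a'\ge0$. In that case $\Pi$ has rank one, and $e^{i\alpha}\oplus1$ acts on its range by $e^{i(a-a')\alpha}$. The integral thus has modulus at most one, and it vanishes unless $\max\{a,a'\}>k$. If $\max\{a,a'\}>k$, Weyl's dimension formula gives
\[
\dim\tau=\frac{a+a'+h}h\binom{a+h-1}a\binom{a'+h-1}{a'}\ge\binom{h+k+1}{k+1}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Write $\mathbb C^d=\mathbb C^n\oplus\mathbb C^n\oplus\mathbb C^{d-2n}$. For $W\in U(n)$, let $P_W$ be the projector onto $\{(v,Wv,0)\}$. Put $Q=P_{-1}$ and $\hat W=1\oplus W\oplus1$, so that $P_W=\hat WP_1\hat W^*$. Let $S$ be an independent Haar element of the group $U(n)\times U(d-n)$ of unitaries commuting with $Q$. For $g\in U(d)$, let $\lambda_\pm^g$ be the law of the state
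\[
\frac1n\,gS\,P_{W_\pm}S^*g^* .
\]

\textit{The fidelity gap.} The cosines $s_1,\dots,s_n$ of the principal angles between $P_W$ and $Q$ are the singular values of $(1-W)/2$. Therefore the fidelity of the state above with $\sigma_0=gQg^*/n$ is $\bar s^2$, where
\[
\bar s=\frac1n\sum_{i=1}^ns_i=\frac1{2h}\Big(\sum_{i=1}^hs(\alpha_i)+\zeta\Big),\qquad\zeta=\frac12\|1-Z\|_1 .
\]
The law of $Z$ is invariant under phases, so $\E\zeta=2h/\pi$. The function $s^2$ has degree one, so it has the same mean under $\nu_+$ and $\nu_-$. Expanding the square and using \eqref{eq:gap},
\begin{equation}\label{eq:fgap}
\E_+\bar s^2-\E_-\bar s^2=\frac{h-1}{4h}(a_+^2-a_-^2)+\frac{a_+-a_-}\pi\ge\frac1{40k}.
\end{equation}

\textit{The optimum.} Fidelity is concave in its second argument. Averaging over $S$ shows that $\lambda_-^1$ has an optimal estimate of the form
\[
\sigma=(1-x)\frac Qn+x\,\frac{1-Q}{d-n},\qquad0\le x\le1 .
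\]
For such $\sigma$,
\[
\sqrt{F(P_W/n,\sigma)}=\frac1n\sum_i\sqrt{(1-x)s_i^2+\frac{xn(1-s_i^2)}{d-n}}
\le\sqrt{1-x}\;\bar s+\sqrt{\frac{xn}{d-n}}\le\sqrt{\bar s^2+\frac n{d-n}} .
\]
Hence, for every $g$,
\begin{equation}\label{eq:opt}
1-L(\lambda_-^g)\le\E_-\bar s^2+\frac n{d-n}.
\end{equation}

\textit{Matching the averages.} On $U(d)$ with normalized Haar measure, define $\varphi_j(g)=f_j(gP_1g^*/n)$ and
\[
(T\varphi)(g)=\E\,\varphi(gS\hat W_+)-\E\,\varphi(gS\hat W_-).
\]
Then $(T\varphi_j)(g)$ is the difference between the averages of $f_j$ under $\lambda_+^g$ and $\lambda_-^g$. Lemma~\ref{lem:rep}, applied to the right regular representation, shows that $T$ has norm at most $\beta$ on $L^2(U(d))$. Also $T1=0$.

Let $1,e_1,\dots,e_{N'}$ be a real orthonormal basis of the span of $1,\varphi_1,\dots,\varphi_N$, with $N'\le N$. For almost every $g$, the function $r=\sum_i(Te_i)(g)\,e_i$ satisfies
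\begin{equation}\label{eq:r}
\int r=0,\qquad\int r\varphi_j=(T\varphi_j)(g)\quad\text{for all }j .
\end{equation}
The mean of $\|r\|_{L^2}^2=\sum_i|(Te_i)(g)|^2$ over $g$ is at most $N\beta^2$. We may therefore fix $g$ such that \eqref{eq:r} holds and $\|r\|_{L^1}\le\sqrt N\beta\le1/(80k)$.

Push the positive and negative parts of $r$ forward to $\mathcal S_d$ under $g'\mapsto g'P_1g'^*/n$. This gives measures $\xi_\pm$ of equal mass $\eta\le1/(160k)$. By \eqref{eq:r}, the distributions
\[
\mu_+=\frac{\lambda_+^g+\xi_-}{1+\eta},\qquad\mu_-=\frac{\lambda_-^g+\xi_+}{1+\eta}
\]
have exactly the same averages. Passing from $\lambda_\pm^g$ to $\mu_\pm$ changes any average fidelity by at most $\eta$. The first claim now follows from \eqref{eq:fgap}. If $d\ge322hk$, then $n/(d-n)\le1/(160k)$, and \eqref{eq:opt} gives
\[
L(\mu_-)-L(\mu_+)\ge\frac1{40k}-2\eta-\frac1{160k}\ge\frac1{160k}. \qedhere
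\]
\end{proof}

\subsection{Detailed proofs of Theorems~\ref{thm:main} and~\ref{thm:est} and Corollary~\ref{cor:all}}

For relative error, a gap at a single state suffices.

\begin{lemma}\label{lem:anchor}
Suppose that $\mu_\pm$ have the same averages for a given summary, and that $\E_{\mu_+}F(\rho,\sigma_0)-\E_{\mu_-}F(\rho,\sigma_0)\ge\Delta>0$ for some $\sigma_0$. If the summary achieves \eqref{eq:task}, then $\varepsilon\ge\Delta$.
\end{lemma}

\begin{proof}
Let $L_\pm=1-\E_{\mu_\pm}F(\rho,\sigma_0)$ and $\mu_\pm^t=(1-t)\delta_{\sigma_0}+t\mu_\pm$. The estimate $\sigma_0$ shows that $L(\mu_\pm^t)\le tL_\pm\le t$. Any optimal estimate $\sigma_t$ for $\mu_\pm^t$ thus satisfies $(1-t)(1-F(\sigma_0,\sigma_t))\le t$, and so tends to $\sigma_0$ as $t\to0$. Since $L(\mu_\pm^t)\ge t\,\E_{\mu_\pm}[1-F(\rho,\sigma_t)]$, it follows that $L(\mu_\pm^t)/t\to L_\pm$.

The distributions $\mu_\pm^t$ have the same averages, so \eqref{eq:task} forces $(1-\varepsilon)L(\mu_-^t)\le L(\mu_+^t)$. In the limit, $(1-\varepsilon)L_-\le L_+\le L_--\Delta$. As $L_-\le1$, we get $\varepsilon\ge\Delta$.
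\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:sep}. For the lower bound we distinguish two cases.

\textit{The case $d\ge20$.} Put $h=\lfloor d/4\rfloor\ge5$ and $k'=\lfloor1/(81\varepsilon)\rfloor$, so that $\varepsilon<1/(80k')$. If $\varepsilon_0$ is small, then $k'$ is large, and
\[
\binom{h+k'}{k'}\ge\binom{h+k'}5\ge\Big(\frac{h+k'}5\Big)^5\ge(80hk')^2 .
\]
Every summary of size at most $\binom{h+k'}{k'}$ therefore satisfies \eqref{eq:size} with parameter $k'$. Proposition~\ref{prop:pair} and Lemma~\ref{lem:anchor} give $N(d,\varepsilon)>\binom{h+k'}{k'}$.

For integers $1\le x\le y$ we have
\[
\Big(\frac{x+y}x\Big)^x\le\binom{x+y}x\le\Big(\frac{e(x+y)}x\Big)^x\le\Big(\frac{x+y}x\Big)^{3x}.
\]
Since $d\le200h$ and $k\le200k'$, these inequalities yield $\binom{d+k}k\le\binom{h+k'}{k'}^{600}$, as required.

\textit{The case $3\le d<20$.} Consider the qutrit states
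\[
\rho_\alpha=\tfrac12|0\rangle\langle0|+\tfrac12|\psi_\alpha\rangle\langle\psi_\alpha|,\qquad|\psi_\alpha\rangle=\frac{|1\rangle+e^{i\alpha}|2\rangle}{\sqrt2}.
\]
They satisfy $F(\rho_\alpha,\rho_{\alpha'+\pi})=\frac14(1+s(\alpha-\alpha'))^2$. By \eqref{eq:s}, the Fourier coefficients of $\frac14(1+s)^2$ at frequencies $|j|\ge2$ equal $-1/(\pi(4j^2-1))$.

Given a summary of size $N$, choose a non-zero $r$ in the real span of $\{\cos j\alpha:2\le j\le N+2\}$ that is orthogonal to all $N$ functions $\alpha\mapsto f_i(\rho_\alpha)$. Normalize it so that $\int|r|\,\dd\alpha/2\pi=2$. Its positive and negative parts define two distributions on the states $\rho_\alpha$ with the same averages. By Parseval's identity, the function
\[
\alpha'\mapsto\int r(\alpha)\,F(\rho_\alpha,\rho_{\alpha'+\pi})\,\frac{\dd\alpha}{2\pi}
\]
has $L^2$ norm at least $1/(2\pi(N+2)^2)$. Its modulus is therefore at least this large at some $\alpha'$. Lemma~\ref{lem:anchor} gives $N(d,\varepsilon)\ge(2\pi\varepsilon)^{-1/2}-2$. Since $\binom{d+k}k\le(k+1)^{19}$, this suffices when $\varepsilon_0$ is small.
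\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
The hypothesis implies $d\ge644k$. Put $h=\lfloor d/(644k)\rfloor\ge d/(1288k)$. Using $80\sqrt2\,k(k+1)\le227^k$ and $227\cdot1288<3\cdot10^5$, we find
\[
\frac1{80hk}\binom{h+k+1}{k+1}\ge\frac{(h/k)^k}{80k(k+1)}\ge\sqrt2\Big(\frac h{227k}\Big)^k\ge\sqrt{2N}.
\]
Part 1 follows from Proposition~\ref{prop:pair}.

For part 2, let $d'=\lfloor d/2\rfloor\ge322hk$. Let $\iota_1,\iota_2$ embed $\mathcal S_{d'}$ into two orthogonal blocks of $\mathbb C^d$. Apply Proposition~\ref{prop:pair} in dimension $d'$ to the $2N$ functions $f_j\circ\iota_1$ and $f_j\circ\iota_2$. We obtain $\mu_\pm$ whose optimal average fidelities satisfy $F_+-F_-\ge1/(160k)$. The distributions
\[
\mu=\tfrac12\iota_1\mu_++\tfrac12\iota_2\mu_-,\qquad\mu'=\tfrac12\iota_1\mu_-+\tfrac12\iota_2\mu_+
\]
have the same averages, and each has optimal average fidelity at least $F_+/2$.

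The estimator returns the same state $\sigma$ for both. Write its two diagonal blocks as $t_1\sigma_1$ and $t_2\sigma_2$, where $\sigma_1,\sigma_2$ are states and $t_1+t_2\le1$. Then $F(\iota_i\rho,\sigma)=t_iF(\rho,\sigma_i)$. The average fidelities of $\sigma$ under $\mu$ and $\mu'$ therefore sum to at most $(F_++F_-)/2$. One of them lies below its optimum by at least $(F_+-F_-)/4\ge1/(640k)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Since $L\le1$, a relative guarantee implies the corresponding additive one. The upper bounds follow from Theorem~\ref{thm:sep} with $k=\lceil1/\varepsilon\rceil+1$, because $\binom{d+k}k\le(d+1)^k$. For the lower bounds, apply Theorem~\ref{thm:est} with $k=\lfloor1/(641\varepsilon)\rfloor$. Then $1/(640k)>\varepsilon$ and $d/(3\cdot10^5k^2)\ge\varepsilon^2d\ge d^{1/3}$. So more than $d^{2k/3}$ averages are needed.
\end{proof}

\section{Geometric interpretation of the hierarchy}

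The first identity in \eqref{eq:CD} shows that the $\theta_i(u)$ are the principal angles between the graphs of $\rho/u$ and $\sigma/u$ in $\mathbb C^d\oplus\mathbb C^d$. The profile $m$ in \eqref{eq:m} records for how long a range of scales these angles exceed a given value. By \eqref{eq:profile}, its mean is the squared Bures distance.

Its initial value is the trace norm of the difference. Indeed, by \eqref{eq:H} the eigenvalues of $H_u$ tend to those of $\rho-\sigma$ as $u\to\infty$, so \eqref{eq:m2} gives $m(0^+)=\|\rho-\sigma\|_1$. Monotonicity of $m$ thus refines the Fuchs--van de Graaf inequality $b\le\|\rho-\sigma\|_1$ \cite{FvdG}, which is the starting point of the first bound in \cite{KF}.

For orthogonal pure states we have $m(0^+)=b=2$. Then $m$ is constant, and the factor $k/(k+1)$ in Theorem~\ref{thm:hier} is attained.

The two halves of the paper locate the difficulty in the same place. The weight $\kappa_k$ that is lost in \eqref{eq:profile} is concentrated on angles within about $1/k$ of a right angle. The measures $\nu_\pm$ are concentrated on overlaps $s(\alpha)$ of order $1/k$. In both cases the error comes from nearly orthogonal directions that degree $k$ cannot resolve.

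\section{Conclusion}

Bounds of the kind introduced by Kueng and Ferrie can be made arbitrarily accurate for all distributions at once. For $d\ge3$ and small $\varepsilon$, the cost of relative accuracy $\varepsilon$ is $\binom{d+\lceil1/\varepsilon\rceil}{d}^{\Theta(1)}$ fixed averages, and no choice of functions avoids it. For $d\ge\varepsilon^{-3}$, near-optimal estimators have the same cost.

The constants in the exponents do not match, and we have not optimized them. We have not determined the cost of estimators when $d<\varepsilon^{-3}$. The lower bounds are worst-case statements about functions fixed in advance, so they are consistent with the good performance observed in \cite{KF} for particular priors. They do show that a method which is accurate for every posterior at polynomial cost in both $d$ and $1/\varepsilon$ must use the posterior in some other way, for instance by sampling from it or by choosing its averages adaptively.

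\end{document}
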